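# POSTERIOR CONSISTENCY IN GAUSSIAN PROCESS REGRESSION WITH UNKNOWN SCALE: HALF THE MOMENTS ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

Gaussian process regression is commonly carried out with a normal or Laplace likelihood and a prior on the error scale. We ask what happens when the true errors have tails so heavy that there is no scale to be learned. The working error density is proportional to $\exp\{-|e|^p/(p\sigma^p)\}$ with $1\le p\le2$, so a Kullback–Leibler projection requires a moment of order $p$. For errors independent of the covariate and the usual priors on $\sigma$, we prove that the posterior of the regression function is almost surely $L^1$ consistent if and only if the errors have a moment of order $p/2$. This holds for every covariate distribution and every continuous Gaussian process prior with the truth in its support. Thus the normal likelihood needs only a mean, while the Laplace likelihood needs half a moment. Below the threshold, the posterior returns arbitrarily close to the prior infinitely often. We also find the sharp exponent when the prior on $\sigma$ has lighter tails, which lower it for the Laplace likelihood and raise it for the normal.

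*AMS subject classifications.* Primary 62G20, 62G08; secondary 60G15, 60F15.

*Key words and phrases.* Almost sure consistency, heavy tails, Laplace likelihood, misspecification, self-normalized sums.

## 1. Introduction

In this paper, we determine how many moments the errors must have for Gaussian process regression to be consistent when the error scale is given a prior. The model is that of Choi and Schervish (2004, 2007): a Gaussian process (GP) prior for the regression function $\eta$, normal or Laplace errors, and a prior for $\sigma$ supported on the whole half line. They studied almost sure consistency when the error distribution is correct, and asked how much its misspecification matters.

Later work on GP regression includes contraction rates (van der Vaart and van Zanten, 2011; Pati, Bhattacharya and Cheng, 2015; Rosa, 2025) and general covariate spaces (Koepernik and Pfaff, 2021). Under misspecification, Kleijn and van der Vaart (2006) and Ramamoorthi, Sriram and Martin (2015) prove concentration near a Kullback–Leibler projection. Chatterjee and Bhattacharya (2018) analyze the model of Choi and Schervish through its Kullback–Leibler rate. Wynne, Briol and Girolami (2021) bound the error of GP means under a wrong likelihood, and note that their bounds do not help when the first or second moment is infinite. Mollenhauer et al. (2025) obtain optimal rates for kernel ridge regression with three moments. The Laplace likelihood with a fixed scale is known to be robust; see Sriram, Ramamoorthi and Ghosh (2013) and Marusic, Avella Medina and Rush (2025).

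Our question concerns errors for which no Kullback–Leibler projection exists. The posterior of $\sigma$ then escapes to infinity. *Does this destroy inference about $\eta$, or protect it?*

The following calculation suggests the answer. If $\epsilon_1,\epsilon_2,\dots$ are the true errors and $S_n=\sum_{i\le n}|\epsilon_i|^p$, then $\sigma^p$ should be of order $S_n/n$. The likelihood then carries the weight of $n^2/S_n$ observations. By the Marcinkiewicz–Zygmund law, this tends to infinity almost surely exactly when $\mathrm E|\epsilon|^{p/2}<\infty$. The calculation does not show that an infinite-dimensional prior is kept from chasing the outliers. We prove that it is, with no further moment condition, no symmetry, and no smoothness beyond continuity.

The effect of learning $\sigma$ is therefore opposite for the two classical likelihoods. For the normal likelihood it lowers the required moment from 2 to 1, the least for which $\mathrm E(Y\mid X)$ is defined. For the Laplace likelihood it raises the required moment from 0 to $1/2$.

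The closest precedent we know for the protective effect is Belloni, Chernozhukov and Wang (2014, Theorem 6). They use self-normalization to show that the square-root lasso can be consistent under symmetric errors of infinite variance. The view of $1/\sigma^2$ as a learning rate appears in Grünwald and van Ommen (2017). Han and Wellner (2019) show that heavy tails slow down least squares over unfavorable function classes, which is related in spirit to our Theorem 4. We know of no earlier necessary and sufficient moment condition for a posterior with unknown scale.

Section 2 describes the model, and Section 3 the target and the topologies. Section 4 states the strong law on which the proofs rest. Section 5 contains the main theorems, Section 6 gives examples, and Section 7 discusses what remains open. All proofs are in the appendix.

## 2. The model

Let the covariate take values in a compact metric space $T$, and fix $p\in[1,2]$. The posterior is computed from the working model

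$$
\begin{aligned}
Y_i&=\eta(X_i)+e_i,\qquad i=1,\dots,n,\\
e_i&\ \text{i.i.d. with density } c_p\tau^{-1/p}\exp(-|e|^p/\tau)\ \text{given }\tau,\\
\tau&=p\sigma^p\sim\nu,\\
\eta&\sim\Pi_1=\mathrm{GP}(\mu,R),\ \text{independent of }\tau .
\end{aligned}
$$

The errors are $N(0,\sigma^2)$ for $p=2$ and Laplace with scale $\sigma$ for $p=1$. Write $\Pi=\Pi_1\times\nu$ and

$$
\ell_n(\eta,\tau)=c_p^n\,\tau^{-n/p}\exp\Big\{-\frac1\tau\sum_{i\le n}|Y_i-\eta(X_i)|^p\Big\}.
$$

The posterior $\Pi_n$ is proportional to $\ell_n\,d\Pi$. We let $H$ be the reproducing kernel Hilbert space of $R$, and put $\kappa^2=\sup_xR(x,x)$.

## 3. The target and the topologies

The data need not follow the working model. We write $Y_i=\eta_0(X_i)+\epsilon_i$, where $X_i$ has distribution $Q$, and set $\psi(e)=p|e|^{p-1}\operatorname{sgn}(e)$. Whenever $\psi(\epsilon)$ is integrable, the target $\eta_0$ is identified by $\mathrm E\{\psi(\epsilon)\mid X\}=0$. It is the conditional mean for $p=2$ and the conditional median for $p=1$. So the target makes sense with a moment of order $p-1$. By contrast, if $\mathrm E|\epsilon|^p=\infty$, increasing $\tau$ always has expected log-likelihood ratio $+\infty$, and no parameter is closest to the truth.

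Let $\|\cdot\|_r$ denote the $L^r(Q)$ norm for finite $r$, and $\|\cdot\|_\infty$ the supremum norm. Besides $\|\cdot\|_1$, we use the weaker metric of Choi and Schervish,

$$
d_Q(\eta_1,\eta_2)=\inf\{r:Q(|\eta_1-\eta_2|>r)<r\}.
$$

The posterior is *almost surely consistent* in a metric $d$ if $\Pi_n\{d(\eta,\eta_0)>r\}\to0$ a.s. for every $r>0$.

## 4. A strong law for self-normalized sums

The following theorem takes the place of the exponentially powerful tests usually used to prove consistency.

**Theorem 1.** *Let $R$ be continuous. Let $(X_i,\xi_i)$ be i.i.d. with $X_i\sim Q$ and $\mathrm E(\xi_i\mid X_i)=0$. Suppose that $\Pr(|\xi_i|>t\mid X_i)\le\Pr(W>t)$ for all $t$, where $W\ge0$ is integrable. Put $V_n=n+\sum_{i\le n}\xi_i^2$. Then*

$$
\sup_{h\in H,\ h\ne0}\ \frac{\big|\sum_{i\le n}\xi_ih(X_i)\big|}{n\|h\|_1+\sqrt{V_n}\,\|h\|_H}\longrightarrow0\quad a.s.
$$

No iterated logarithm multiplies $\sqrt{V_n}$, although only a first moment is assumed. This is what allows an exact condition for almost sure consistency.

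## 5. Consistency in nonparametric regression

We make assumptions on the sampling, the two priors and the errors.

**Assumption RD.** The pairs $(X_i,Y_i)$ are i.i.d., and $Y_i$ has a conditional Lebesgue density given $X_i$ that is bounded by a constant $g_0$.

**Assumption P.** The GP has continuous sample paths, $\int R(x,x)\,dQ>0$, and $\eta_0$ lies in the closure of $\mu+H$ in $L^p(Q)$.

The last condition does not follow from smoothness of $R$, as $R\equiv1$ shows. It holds for every $\eta_0\in L^p(Q)$ when $H$ is dense in $C(T)$, as for the squared-exponential and Matérn covariances.

**Assumption S($\gamma$).** For $1\le\gamma<\infty$: $\nu$ has support $\mathbb R^+$, and $\nu[t,2t]\ge\exp(-Ct^\gamma)$ for some $C$ and all large $t$. If $\gamma>1$, also $\nu[t,\infty)\le\exp(-ct^\gamma)$ for some $c>0$ and all large $t$. For $\gamma=\infty$: $\nu$ is carried by a compact subset of $(0,\infty)$.

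Thus S(1) covers exponential and heavier tails. The case S($\infty$), which contains known $\sigma$, is included for comparison.

**Assumption E.**

1. $\Pr(|\epsilon|^{p-1}>t\mid X)\le\Pr(W>t)$ for all $t$, where $W\ge0$ is integrable.
2. $\mathrm E\{\psi(\epsilon)\mid X\}=0$.
3. If $p=1$, then for each $\rho>0$ both $\Pr(0<\epsilon\le\rho\mid X)$ and $\Pr(-\rho\le\epsilon<0\mid X)$ are bounded below by a positive constant.

The errors may be skewed and heteroscedastic. Define

$$
q_1=\frac p{1+\gamma},\qquad q_2=2p-2-q_1,\qquad q=\max(q_1,q_2)=p-1+\Big|p-1-\frac p{1+\gamma}\Big| .
$$

For $\gamma=1$, we have $q=q_1=p/2$.

**Theorem 2.** *Suppose that Assumptions RD, P, S($\gamma$) and E hold, and that $\mathrm E|\epsilon|^q<\infty$. Then for every $r>0$,*

$$
\Pi_n\{\|\eta-\eta_0\|_1>r\}\to0\quad a.s.
$$

*If also $\gamma<\infty$ and $m_p=\mathrm E|\epsilon|^p<\infty$, then $\Pi_n\{|\sigma^p-m_p|>r\}\to0$ a.s.*

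The next two theorems show that $q$ cannot be lowered for any $p$ and $\gamma$. When $q_1\ge q_2$, the scale becomes too large and the posterior forgets the data.

**Theorem 3.** *Suppose that Assumptions RD, P and S($\gamma$) hold with $\gamma<\infty$ and $q_1\ge q_2$, and that $\mathrm E|\epsilon|^q=\infty$. With probability one, there is a subsequence along which*

$$
\liminf\Pi_n(\eta\in A)>0\quad\text{for every Borel set $A$ with }\Pi_1(A)>0.
$$

*In particular, the posterior does not converge in $d_Q$ to any function. If $q_1>q_2$, or if $\gamma=1$ and $\log\nu[t,2t]=o(t)$, then along this subsequence*

$$
\sup_A|\Pi_n(\eta\in A)-\Pi_1(A)|\to0 .
$$

When $q_2>q_1$, the scale stays too small and the posterior can follow the outliers.

**Theorem 4.** *Suppose that S($\gamma$) holds with $q_2>q_1$, and let $p-1<\alpha<q$. Let $Q$ be uniform on $[0,1]$, let $\eta_0=0$, and let $\epsilon$ be independent of $X$ with density $\frac\alpha2(1+|e|)^{-1-\alpha}$, so that RD and E hold. There is a stationary GP prior satisfying Assumption P such that $\Pi_n\{\|\eta\|_1\le r\}\to0$ in probability for every $r<\infty$.*

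For errors independent of $X$, part 1 of Assumption E follows from $\mathrm E|\epsilon|^{p/2}<\infty$, since $p-1\le p/2$. Theorems 2 and 3 therefore give the result in the title.

**Corollary 1.** *Suppose that RD, P and S(1) hold and that $\epsilon$ is independent of $X$. If $\psi(\epsilon)$ is integrable, suppose that $0$ is the only root of $c\mapsto\mathrm E\psi(\epsilon-c)$. The following are equivalent:*

*(a) $\mathrm E|\epsilon|^{p/2}<\infty$;*

*(b) the posterior is almost surely consistent in $L^1(Q)$;*

*(c) the posterior is almost surely consistent in $d_Q$.*

Consistency in probability needs slightly less.

**Corollary 2.** *Under RD, P, S(1) and E, if $t\Pr(|\epsilon|^{p/2}>t)\to0$ as $t\to\infty$, then $\Pi_n\{\|\eta-\eta_0\|_1>r\}\to0$ in probability for every $r>0$.*

## 6. Tail conditions on priors for the scale

**6.1. Standard priors.** Inverse gamma, half-Cauchy, log-normal and gamma priors on $\sigma$ satisfy S(1) for every $p\in[1,2]$. The total variation statement of Theorem 3 applies to each of them. With independent Student $t$ errors on $k$ degrees of freedom, the posterior is almost surely consistent if and only if $k>p/2$.

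**6.2. Lighter tails.** A density for $\sigma$ proportional to $\exp(-\sigma^a)$ gives $\gamma=\max(1,a/p)$. Some values of $q$ follow.

| Prior on $\sigma$ | Laplace likelihood | Normal likelihood |
|---|---|---|
| Priors of Section 6.1 | $1/2$ | $1$ |
| Half-normal | $1/3$ | $1$ |
| Density $\propto\exp(-\sigma^4)$ | $1/5$ | $4/3$ |
| Known $\sigma$ | $0$ | $2$ |

For each $p$, the choice $\gamma=1/(p-1)$ gives $q=p-1$, the moment needed to define the target.

**6.3. Almost sure and in-probability consistency differ.** Let $p<2$, and take a prior from Section 6.1. Let the errors satisfy RD and E, with $\Pr(|\epsilon|^{p/2}>t)\sim1/(t\log t)$. By Corollary 2, the posterior is consistent in probability. By Theorem 3, it almost surely has the prior as a limit point.

## 7. Discussion

The prior on $\sigma$ is usually treated as a harmless part of the model. We have shown that under heavy tails it decides whether the regression function is learned.

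Several questions remain. First, when $q_2>q_1$, Theorem 4 shows that the exponent is sharp over the class of GP priors, but a particular smooth prior may need fewer moments. Second, we have not treated rates, stronger norms or fixed designs. Third, the bounded density in Assumption RD is used only in Lemma 3, and we have not looked for its weakest substitute. Finally, for $p>2$ the squared scores are no longer dominated by $S_n$, and the method does not apply.

## APPENDIX

### A.1. Overview of proofs

Section A.2 proves Theorem 1. Sections A.3 and A.4 bound the loss from above and below, and Section A.5 locates the posterior of $\tau$. Sections A.6–A.8 prove Theorems 2–4.

Subtracting $\mu$ from $\eta$, $\eta_0$ and the responses, we assume that $\mu=0$. Continuity of the sample paths implies that $R$ is continuous and $H$ is separable. Sums over $i$ run from 1 to $n$ unless stated otherwise. We use the Marcinkiewicz–Zygmund law in this form: if $Z_i\ge0$ are i.i.d. and $\mathrm EZ_1^a<\infty$ for some $0<a<1$, then $\sum Z_i=o(n^{1/a})$ a.s.

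### A.2. Proof of Theorem 1

Let $R_x=R(\cdot,x)$, so that $h(x)=\langle h,R_x\rangle$ and $\|h\|_\infty\le\kappa\|h\|_H$. Let $\Gamma$ be the positive operator on $H$ with $\langle\Gamma h,h\rangle=\|h\|_2^2$. For $\theta>0$, put

$$
A_\theta=\theta(\Gamma+\theta)^{-1},\qquad\omega(\theta)=\max_{x\in\operatorname{supp}Q}\|A_\theta^{1/2}R_x\|_H .
$$

As $\theta\downarrow0$, $A_\theta$ decreases strongly to the projection onto $\ker\Gamma$. Functions in $\ker\Gamma$ vanish on $\operatorname{supp}Q$, so Dini's theorem gives $\omega(\theta)\to0$.

We have $\|A_\theta^{-1/2}h\|_H^2=\|h\|_H^2+\|h\|_2^2/\theta$ and $\|h\|_2^2\le\kappa\|h\|_H\|h\|_1$. Hence

$$
|\langle z,h\rangle|\le\|A_\theta^{1/2}z\|_H\,\big(\|h\|_H+\kappa\|h\|_1/\theta\big),\qquad z,h\in H.\tag{1}
$$

Write $u_\pm=\max(\pm u,0)$.

**Lemma 1.** *Let $(X_i,a_i)$ be i.i.d. with $X_i\sim Q$ and $0\le a_i\le1$. Then*

$$
\sup_{h\ne0}\frac{\big|\sum a_ih_+(X_i)-n\mathrm E\{a_1h_+(X_1)\}\big|}{n\|h\|_1+\sqrt n\|h\|_H}\to0\quad a.s.
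$$

*Proof.* By positive homogeneity, it suffices to show that $\Delta_n\to0$, where $n\Delta_n$ is the supremum of the numerator over $\mathcal F_n=\{h:\|h\|_1\le1,\ \|h\|_H\le\sqrt n\}$. Let $r_i$ be independent random signs. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and (1) with $\theta=n^{-1/2}$ give

$$
\mathrm E\Delta_n\le\frac4n\,\mathrm E\sup_{\mathcal F_n}\Big|\sum r_ih(X_i)\Big|\le4(1+\kappa)\,\omega(n^{-1/2})\to0 .
$$

For centered summands bounded by $b$ with variances at most $v$, the inequality of Bousquet (2002) gives

$$
\Delta_n\le2\mathrm E\Delta_n+\sqrt{2vx/n}+4bx/(3n)
$$

with probability at least $1-e^{-x}$. Take $b=v=\kappa\sqrt n$ and $x=2\log n$, and apply the Borel–Cantelli lemma. $\square$

We now prove Theorem 1. Fix $\delta>0$.

*Truncation.* Consider pairs of positive integers $(k,l)$ for which $\theta=2^{l-k}$ satisfies $2\omega(\theta)\le\delta$. For each such pair, define

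$$
m_l(X_i)=\mathrm E\big(\xi_i1_{\{|\xi_i|\le2^l\}}\mid X_i\big),\qquad a_i=2^{-l}\big\{\xi_i1_{\{|\xi_i|\le2^l\}}-m_l(X_i)\big\},\qquad U_i=a_iA_\theta^{1/2}R_{X_i}.
$$

Then $|m_l|\le\beta_l:=\mathrm E(W1_{\{W>2^l\}})\to0$ and $|a_i|\le2$. The $U_i$ are i.i.d. and centered, with $\|U_i\|_H\le\delta$. Put

$$
d_l=2^{-l}\,\mathrm E\min(W^2,4^l),\qquad\Lambda=2^k\,\mathrm Ea_1^2 .
$$

Summing two geometric series gives $\sum_ld_l\le4\mathrm EW$.

We have $\mathrm E(a_1^2\mid X_1)\le2^{-l}d_l$ and $\|\Gamma A_\theta\|\le\theta$. So the covariance operator $\Sigma$ of $U_1$ has norm at most $2^{-k}d_l$. Its trace is at most $\kappa^22^{-k}\Lambda$. The martingale $M_n=2\sum_{i<j\le n}\langle U_i,U_j\rangle$ therefore satisfies

$$
\mathrm EM_{2^k}^2\le2\cdot4^k\operatorname{tr}\Sigma^2\le2\kappa^2\Lambda d_l .
$$

*A maximal inequality.* Let $F(x)$ be the event that, for some $n\le2^k$, both $\sum_{i\le n}a_i^2\le2$ and $\|\sum_{i\le n}U_i\|_H>x$. The first condition implies $\sum\|U_i\|_H^2\le\delta^2/2$. Since $\|\sum U_i\|_H^2=\sum\|U_i\|_H^2+M_n$, Doob's inequality gives

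$$
\Pr F(\delta)\le\Pr\Big(\max_{n\le2^k}M_n>\delta^2/2\Big)\le8\kappa^2\delta^{-4}\Lambda d_l .
$$

Next we use the stopping argument of Hoffmann-Jørgensen (see Ledoux and Talagrand, 1991, Proposition 6.7). At the first time that $F(\delta)$ is realized, the sum has norm at most $2\delta$. For $F(3\delta)$ to occur, the later terms must realize $F(\delta)$ again. The strong Markov property gives $\Pr F(3\delta)\le\{\Pr F(\delta)\}^2$.

*Summation.* Let $G=\{\sum_{i\le2^{k-1}}a_i^2\le2\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\Pr G\le e^{1/2}\big(\mathrm Ee^{-a_1^2/4}\big)^{2^{k-1}}\le e^{1/2-\Lambda/16}.
$$

The probability of an intersection is at most the geometric mean of the two probabilities, so

$$
\Pr\{F(3\delta)\cap G\}\le8e^{1/4}\kappa^2\delta^{-4}\,d_l\,\Lambda e^{-\Lambda/32}.
$$

For fixed $l$, $\Lambda$ doubles with $k$, so $\sum_k\Lambda e^{-\Lambda/32}$ is bounded by an absolute constant. The probabilities are thus summable over $(k,l)$. Almost surely, $F(3\delta)\cap G$ occurs for only finitely many pairs.

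*Conclusion.* Given $n$, choose $k$ and $l$ with $2^{k-1}<n\le2^k$ and $4^{l-1}<V_n\le4^l$. Then $l\to\infty$. Also $\theta\to0$ a.s., because $V_n=o(n^2)$ by the Marcinkiewicz–Zygmund law.

No $\xi_i$ with $i\le n$ is truncated, and for large $n$,

$$
\sum a_i^2\le2\cdot4^{-l}\Big(\sum\xi_i^2+n\beta_l^2\Big)\le2.
$$

So $G$ occurs, $F(3\delta)$ does not, and $\|\sum U_i\|_H\le3\delta$. By (1), for all $h\in H$,

$$
\Big|\sum\xi_ih(X_i)\Big|\le6\delta\big(\sqrt{V_n}\|h\|_H+\kappa n\|h\|_1\big)+\beta_l\sum|h(X_i)| .
$$

By Lemma 1 applied to $\pm h$, the last sum is eventually at most $2(n\|h\|_1+\sqrt n\|h\|_H)$ for all $h$. Since $\beta_l\to0$ and $\delta$ is arbitrary, the theorem follows. $\square$

### A.3. Prior positivity and the sieve

From now on, $\xi_i=\psi(\epsilon_i)$, $S_n=\sum|\epsilon_i|^p$ and $V_n=n+\sum\xi_i^2$. Fix $0<a<\min(1,\mathrm E|\epsilon|^p)$. Since $2p-2\le p$, almost surely for large $n$,

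$$
S_n\ge an,\qquad V_n\le5n+4S_n=O(S_n).\tag{2}
$$

Let $D(e,u)=|e-u|^p-|e|^p+\psi(e)u$. Convexity and the bound $|\psi(e)-\psi(e')|\le2p|e-e'|^{p-1}$ give

$$
0\le D(e,u)\le2|u|^p.\tag{3}
$$

With $f=\eta-\eta_0$, define

$$
L_n(\eta)=\sum|Y_i-\eta(X_i)|^p-S_n=\sum D(\epsilon_i,f(X_i))-\sum\xi_if(X_i).
$$

Given $\tau$, the posterior of $\eta$ is proportional to $e^{-L_n/\tau}d\Pi_1$.

**Lemma 2.** *Assume RD, P and E. For every $\delta>0$ there is a set $N_\delta$ with $\Pi_1(N_\delta)>0$ such that, a.s. for large $n$, $L_n\le\delta n$ on $N_\delta$.*

*Proof.* Take $h_0\in H$ with $\|h_0-\eta_0\|_p<b$, and let $N_\delta=\{\|\eta-h_0\|_\infty<b\}$. This set has positive probability because $H$ lies in the support of $\Pi_1$. On it, $|f|\le\bar f:=b+|h_0-\eta_0|$, so

$$
L_n\le\sum\{2\bar f(X_i)^p+|\xi_i|\bar f(X_i)\}.
$$

The summands have mean at most $2(2b)^p+4b\,\mathrm EW$, which is less than $\delta$ for small $b$. Apply the strong law. $\square$

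For $b>0$, let

$$
K_b(\eta)=\inf\{\|h\|_H:h\in H,\ \|\eta-h\|_\infty\le b\}.
$$

Our sieves are level sets of $K_b$.

**Lemma 3.** *Assume RD and P. Then $C_b=\int e^{K_b^2/4}d\Pi_1<\infty$, and a.s. for large $n$,*

$$
\int e^{K_b(\eta)^2/4}\,\ell_n(\eta,\tau)\,d\Pi\le(2g_0)^n .
$$

*Proof.* Borell's inequality (van der Vaart and van Zanten, 2008, Theorem 5.1) states that $\Pi_1(K_b\le s)\ge\Phi(s+z_b)$, where $\Phi(z_b)=\Pi_1(\|\eta\|_\infty\le b)>0$. This gives $C_b<\infty$.

Given the covariates, the responses have density at most $g_0^n$, and $\ell_n$ integrates to one over the responses. By Fubini's theorem, the displayed integral has expectation at most $C_bg_0^n$. Apply Markov's inequality and the Borel–Cantelli lemma. $\square$

The same expectation bound shows that $\Pi_n$ is a.s. well defined. Since $sK\le s^2+K^2/4$, we also have

$$
\int e^{sK_b}\,d\Pi_1\le C_be^{s^2},\qquad s\ge0.\tag{4}
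$$

### A.4. A lower bound for the loss

**Lemma 4.** *Assume RD, P and E. For every $r>0$ there are constants $c\in(0,1]$ and $b>0$, and positive random variables $\delta_n\to0$ a.s., such that a.s. for large $n$ and all $\eta\in C(T)$,*

$$
L_n(\eta)\ge cn\big(\|\eta-\eta_0\|_1-r\big)-\delta_n\sqrt{V_n}\,K_b(\eta).
$$

*Proof.* Put $\rho=r/8$. There are sets $E_\pm\subset\mathbb R$ and constants $c_1,c_2\in(0,1]$ with $\Pr(\epsilon\in E_\pm\mid X)\ge c_2$ and

$$
D(e,u)\ge c_1(u_\pm-\rho)\quad\text{for }e\in E_\pm,\ u\in\mathbb R .
$$

For $p=1$, take $E_+=(0,\rho]$, where $D=2(u-e)_+$, and $E_-=[-\rho,0)$, where $D=2(e-u)_+$. For $p>1$, take both sets equal to a compact interval of conditional probability at least $1/2$. On it, $D(e,\pm\rho)$ is bounded away from zero by strict convexity. The inequality follows because $D(e,\cdot)$ is convex and vanishes at 0.

Let $a_i^\pm=c_21_{\{\epsilon_i\in E_\pm\}}/\Pr(\epsilon_i\in E_\pm\mid X_i)$. Then $0\le a_i^\pm\le1$ and $\mathrm E(a_i^\pm\mid X_i)=c_2$. At most one of $u_+-\rho$ and $u_--\rho$ is positive, so

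$$
D(\epsilon_i,u)\ge c_1\{a_i^+(u_+-\rho)+a_i^-(u_--\rho)\}.\tag{5}
$$

Set $c=c_1c_2/2$, $C_0=5(1+\mathrm EW)$ and $b=\rho/(2+C_0/c)$. Fix $h_0\in H$ with $\|h_0-\eta_0\|_1\le b$. Given $\eta$, let $h\in H$ satisfy $\|\eta-h\|_\infty\le b$; if there is none, the claim is trivial. Put $g=h-h_0$. Then $|f-g|\le b+|h_0-\eta_0|$, and the strong law gives, eventually,

$$
\sum(2+|\xi_i|)\,|f-g|(X_i)\le C_0bn,\qquad\sum(a_i^++a_i^-)\le3c_2n .
$$

Use (5) with $u=f(X_i)$, and replace $f$ by $g$ at a cost of at most $C_0bn$. Now apply Lemma 1 to $\pm g$ and Theorem 1 to $g$. For some $\delta_n\to0$ that does not depend on $\eta$ or $h$,

$$
L_n(\eta)\ge2cn(\|g\|_1-3\rho)-C_0bn-\delta_n\big(n\|g\|_1+\sqrt{V_n}\|g\|_H\big).
$$

Eventually $\delta_n\le c$. Also $\delta_n\sqrt{V_n}\|h_0\|_H\le c\rho n$ eventually, since $V_n=o(n^2)$. As $\|g\|_1\ge\|f\|_1-2b$, we obtain

$$
L_n(\eta)\ge cn(\|f\|_1-8\rho)-\delta_n\sqrt{V_n}\|h\|_H .
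$$

Optimizing over $h$ completes the proof. $\square$

### A.5. Locating the scale

**Lemma 5.** *Let $n\ge1$ and $s,t>0$. Suppose that $u=s/t\ge n$ and $\nu[t,2t]\ge e^{-Cu}$. Then*

$$
J:=\int_{[t,2t]}\tau^{-n/p}e^{-2s/\tau}\,d\nu\ge t^{-n/p}e^{-(C+3)u}.
$$

*Moreover, for all $B$ exceeding a constant that depends only on $C$,*

$$
\int_{\tau<t/B}\frac t\tau\,\tau^{-n/p}e^{-s/(2\tau)}\,d\nu\le e^{-u}J .
$$

*Proof.* On $[t,2t]$, the first integrand is at least $(2t)^{-n/p}e^{-2u}$, which gives the bound on $J$. With $z=t/\tau>B\ge1$, the second integrand is at most $t^{-n/p}\exp\{u(2\log z-z/2)\}$. For large $B$, this is at most $t^{-n/p}e^{-(C+4)u}$. $\square$

Define

$$
t_n=\min\big(S_n/n,\ S_n^{1/(1+\gamma)}\big).
$$

By (2), $t_n\ge a$ eventually.

**Lemma 6.** *Assume RD, P, S($\gamma$) and E. There is a constant $B$ such that $I_n=[t_n/B,\,Bt_n]$ satisfies $\Pi_n(\tau\notin I_n)\to0$ a.s. For $\gamma=1$, the convergence is asserted along those $n$ with $S_n\le n^2$.*

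*Proof.* For $\gamma=\infty$, we have $a\le t_n\le1$, and the claim is immediate. Let $\gamma<\infty$, $s=S_n$, $t=t_n$ and $u=s/t$. Then $u\ge\max(n,t^\gamma)$. Since $\nu$ has full support, we may enlarge $C$ so that $\nu[x,2x]\ge\exp(-Cx^\gamma)$ for all $x\ge a$. So Lemma 5 applies.

*The denominator.* On $N_a$, we have $S_n+L_n\le2S_n$. Hence

$$
\int\ell_n\,d\Pi\ge\Pi_1(N_a)\,c_p^nJ\ge e^{-C'S_n}\tag{6}
$$

for a constant $C'$. The last step uses $n\le u\le S_n/a$ and $n\log t\le nt\le S_n$.

*Outside the sieve.* Take $b$ from Lemma 4 with $r=a/4$, and let $\Theta_n=\{K_b^2\le MS_n\}$. By Lemma 3, the integral of $\ell_n$ over $\eta\notin\Theta_n$ is at most $(2g_0)^ne^{-MS_n/4}$. For a large constant $M$, this is negligible relative to (6).

*On the sieve.* Lemma 4 and (2) give $S_n+L_n\ge S_n/2$ on $\Theta_n$ for large $n$. By Lemma 5, the region $\tau<t/B$ then contributes at most $e^{-u}c_p^nJ$. The region $\tau>Bt$ contributes at most

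$$
c_p^n\,t^{-n/p}\,B^{-n/p}\,\nu(Bt,\infty).
$$

If $u=n$, then $B^{-n/p}\le e^{-(C+4)u}$ for large $B$. If $u>n$, then $u=t^\gamma$, and $\gamma>1$ by the restriction in the statement. In that case S($\gamma$) gives $\nu(Bt,\infty)\le e^{-(C+4)u}$ for large $B$. Either way, the contribution is at most $e^{-u}c_p^nJ$. Comparison with (6) proves the lemma. $\square$

### A.6. Proofs of Theorem 2 and Corollary 2

We first show that, almost surely,

$$
t_n=o(n),\qquad V_n=O(nt_n).\tag{7}
$$

If $\gamma=\infty$, then $t_n\le1$. Otherwise, $\mathrm E|\epsilon|^{q_1}<\infty$ and the Marcinkiewicz–Zygmund law give $S_n=o(n^{1+\gamma})$. This proves the first claim. It also shows that the restriction in Lemma 6 eventually holds when $\gamma=1$.

For the second claim, note that $2p-2\le q_1+q$ and $|\epsilon_i|^{q_1}\le S_n^{1/(1+\gamma)}$ for $i\le n$. Therefore

$$
\sum|\epsilon_i|^{2p-2}\le n+S_n^{1/(1+\gamma)}\sum|\epsilon_i|^q=O\big(nS_n^{1/(1+\gamma)}\big).
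$$

Together with (2), this gives (7).

Fix $r>0$. Combine Lemma 4, inequality (4), and Lemma 2 with $\delta=cr/2$. For large $n$ and every $\tau$,

$$
\Pi_n\big\{\|\eta-\eta_0\|_1>2r\mid\tau\big\}\le\frac{C_b}{\Pi_1(N_\delta)}\exp\Big\{-\frac n\tau\Big(\frac{cr}2-\frac{\delta_n^2V_n}{n\tau}\Big)\Big\}.
$$

By (7), the right side tends to zero uniformly over $\tau\in I_n$. Lemma 6 now gives the first assertion of Theorem 2.

Suppose next that $\gamma<\infty$ and $m_p<\infty$. Then $t_n\to m_p$, so the posterior of $\tau$ concentrates on a fixed compact subinterval of $(0,\infty)$. We may take $pm_p$ to be in its interior. Lemmas 2 and 4, with $\delta$ and $r$ arbitrarily small, and (4) give $\log\int e^{-L_n/\tau}d\Pi_1=o(n)$ uniformly on this interval. There the posterior of $\tau$ is proportional to

$$
\exp\big[-n\{p^{-1}\log\tau+m_p/\tau+o(1)\}\big]\,d\nu .
$$

The function $p^{-1}\log\tau+m_p/\tau$ has its unique minimum at $\tau=pm_p$, and $\nu$ charges every neighborhood of that point. This proves the second assertion. $\square$

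Under the hypothesis of Corollary 2, $n\Pr(|\epsilon|^p>n^2)\to0$ and

$$
\frac1n\,\mathrm E\min(|\epsilon|^p,n^2)=\frac2n\int_0^nt\Pr(|\epsilon|^{p/2}>t)\,dt\to0 .
$$

Hence $S_n/n^2\to0$ in probability. Every subsequence has a further subsequence along which this holds almost surely. Along it, $t_n=S_n/n$ eventually, so (7) follows from (2), and the argument above applies. $\square$

### A.7. Proof of Theorem 3

We need times at which one observation dominates all earlier ones. Results of this kind are due to Kesten (1970). We include a proof in the manner of Erickson (1973).

**Lemma 7.** *Let $Z_i\ge1$ be i.i.d. with infinite mean, and let $T_n=\sum Z_i$. Then $\limsup Z_{n+1}/T_n=\infty$ a.s.*

*Proof.* Let $m(x)=\mathrm E\min(Z_1,x)$ and $\bar F(x)=\Pr(Z_1>x)$. Both $m(x)$ and $x/m(x)$ are nondecreasing, so

$$
\min(Z_1,x)/m(x)\le Z_1/m(Z_1).
$$

The left side has mean one and tends to zero as $x\to\infty$. By dominated convergence, $\mathrm E\{Z_1/m(Z_1)\}$ must be infinite.

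Fix $M\ge1$. By Lévy's conditional Borel–Cantelli lemma, it suffices to show that $\sum_n\bar F(MT_n)=\infty$ a.s. If not, the sum is bounded by a constant on an event $G$ of probability $2\delta>0$. Markov's inequality for $\min(MT_n,x)$ gives $\Pr(MT_n\ge x)\le Mn\,m(x)/x$. So $\Pr(G\cap\{MT_n<x\})\ge\delta$ whenever $n\le\delta x/\{Mm(x)\}$. Sum over $n$ and integrate $x$ against the law of $Z_1$. This gives

$$
\mathrm E\Big\{1_G\sum_n\bar F(MT_n)\Big\}\ge\delta\,\mathrm E\Big\{\frac{\delta Z_1}{Mm(Z_1)}-1\Big\}=\infty,
$$

a contradiction. $\square$

In Theorem 3, $q=q_1$ satisfies $p-1\le q\le1$ and $q>0$. Since $\eta_0\in L^p(Q)$, we have $\mathrm E|Y|^q=\infty$. Lemma 7 with $Z_i=1+|Y_i|^q$ gives a subsequence along which $y=|Y_n|$ satisfies

$$
n+\sum_{i<n}|Y_i|^q=o(y^q).\tag{8}
$$

All limits below are along this subsequence. Put

$$
s(\eta)=\sum|Y_i-\eta(X_i)|^p,\qquad G_n(s)=\int\tau^{-n/p}e^{-s/\tau}\,d\nu,\qquad\rho_n(\eta)=\frac{G_n(s(\eta))}{G_n(s(0))}.
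$$

The marginal posterior of $\eta$ is proportional to $\rho_n\,d\Pi_1$. By (8), $y^p\le s(0)\le2y^p$ eventually. By (3), (8) and $p-1\le q$,

$$
|s(\eta)-s(0)|\le\{py^{p-1}+o(y^q)\}\|\eta\|_\infty+o(y^q)\|\eta\|_\infty^p.\tag{9}
$$

Let $\Omega_n=\{\|\eta\|_\infty\le y/2\}$, $s_0=(y/2)^p$ and $t=y^q$. Note that $y^p/t=t^\gamma$.

*Outside $\Omega_n$.* Since $n=o(y)$ and $t^\gamma=y^{p-q}=o(y^2)$,

$$
G_n(s(0))\ge(2t)^{-n/p}e^{-(C+2)t^\gamma}=e^{-o(y^2)}.
$$

Outside $\Omega_n$, we have $K_1\ge(y/2-1)/\kappa$. Lemma 3 therefore gives $\int_{\Omega_n^c}\rho_n\,d\Pi_1\to0$.

*On $\Omega_n$.* Here $s(\eta)\ge s_0$. The number $u=s_0/t=2^{-p}t^\gamma$ is eventually at least $n$, and $\nu[t,2t]\ge e^{-4Cu}$. Split the integral for $-G_n'(s_0)$ at $\tau=t/B$. Lemma 5 and $J\le G_n(s_0)$ give

$$
-G_n'(s_0)\le\frac{B+1}t\,G_n(s_0).
$$

The function $\log G_n$ is convex and decreasing, so it is Lipschitz on $[s_0,\infty)$ with constant $(B+1)/t$. By (9), on $\Omega_n$,

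$$
|\log\rho_n(\eta)|\le\Big\{\frac{p(B+1)y^{p-1}}t+o(1)\Big\}\|\eta\|_\infty+o(1)\|\eta\|_\infty^p.\tag{10}
$$

Now $y^{p-1}\le t$, and by Fernique's theorem $\exp(\delta\|\eta\|_\infty^2)$ is $\Pi_1$-integrable for some $\delta>0$. So $\int\rho_n\,d\Pi_1$ is bounded, while $\liminf\rho_n(\eta)>0$ for every $\eta$. Fatou's lemma gives the first assertion. Because $\int R(x,x)\,dQ>0$, the prior charges the complement of some $d_Q$ ball around any given function. Hence the posterior converges to no function.

If $q_1>q_2$, then $q>p-1$ and $y^{p-1}/t\to0$. By (10) and dominated convergence, $\rho_n\to1$ in $L^1(\Pi_1)$. This gives convergence in total variation.

Finally, suppose that $\gamma=1$ and $\log\nu[t,2t]=o(t)$. In the argument on $\Omega_n$, take instead $t=\lambda_ny^q$, so that $u=2^{-p}y^q/\lambda_n$. If $\lambda_n\to\infty$ slowly enough, then $u\ge n$ and $\nu[t,2t]\ge e^{-u}$. So (10) holds with $y^{p-1}/t\to0$, and the same conclusion follows. $\square$

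### A.8. Proof of Theorem 4

The hypothesis $q_2>q_1$ forces $p>1$ and $\gamma>1$. Write $\asymp$ when a ratio and its reciprocal are both bounded in probability. For the given Pareto tails,

$$
\max_{i\le n}|\epsilon_i|\asymp n^{1/\alpha},\qquad\sum|\epsilon_i|^b\asymp n^{b/\alpha}\quad(b>\alpha).
$$

Since $\alpha<q_2\le p-q_1$, we get $t_n\asymp n^{q_1/\alpha}$. By Lemma 6, it suffices to treat the conditional posterior uniformly over $\tau\in I_n$.

Let $i^*$ maximize $|\xi_i|$ over $i\le n$, and put

$$
w=\frac{|\xi_{i^*}|}{Bt_n}\asymp n^{(p-1-q_1)/\alpha}.
$$

As $2p-2>\alpha$, we have $(\sum\xi_i^2)^{1/2}/\tau=O_P(w)$ on $I_n$.

Because $2(p-1-q_1)=q_2-q_1>\alpha-q_1$, we can fix $\beta>1/2$ such that $\lambda=4\beta/(4\beta-1)<2$ satisfies $\lambda(p-1-q_1)>\alpha-q_1$. Then

$$
n(\log n)^2/t_n=o_P(w^\lambda).\tag{11}
$$

*The prior.* The greedy construction gives positive integers $k_1<k_2<\cdots$ with $k_j=O(j^3)$ whose sums $k_i+k_j$, $i\le j$, are distinct. With independent standard normal $\zeta_j$ and $\zeta_j'$, let

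$$
\eta(x)=\sum_{j\ge1}j^{-\beta}\{\zeta_j\cos(2\pi k_jx)+\zeta_j'\sin(2\pi k_jx)\}.
$$

For small $\delta>0$,

$$
\mathrm E\{\eta(x)-\eta(x')\}^2\le C|x-x'|^\delta\sum_jj^{3\delta-2\beta},
$$

and the sum is finite. So this stationary Gaussian process has a continuous version, and Assumption P holds.

Expanding the fourth power and using the distinctness of the sums gives $\|\eta\|_4\le C\|\eta\|_2$, as in Rudin (1960). Hölder's inequality then gives $\|\eta\|_2\le C'\|\eta\|_1$.

*The numerator.* Let $Z_j=\sum_i\xi_i\big(\cos2\pi k_jX_i,\ \sin2\pi k_jX_i\big)\in\mathbb R^2$. Given the errors, $\mathrm E|Z_j|^2=\sum\xi_i^2$. By (3),

$$
-L_n(\eta)\le\sum_jj^{-\beta}Z_j\cdot(\zeta_j,\zeta_j').
$$

On $\{\|\eta\|_1\le r\}$, bound the first $m$ terms by the Cauchy–Schwarz inequality, and then integrate the remaining terms. With $m=\lceil w^{2/(4\beta-1)}\rceil$, which depends only on the errors,

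$$
\begin{aligned}
\log\int_{\|\eta\|_1\le r}e^{-L_n/\tau}d\Pi_1&\le\frac{Cr}\tau\Big(\sum_{j\le m}|Z_j|^2\Big)^{1/2}+\frac1{2\tau^2}\sum_{j>m}j^{-2\beta}|Z_j|^2\\
&=O_P\big(w\sqrt m+w^2m^{1-2\beta}\big)=O_P(w^\lambda).
\end{aligned}\tag{12}
$$

*The denominator.* Now put $\rho=\log n$ and $m=\lfloor(w/\rho)^{2/(4\beta-1)}\rfloor$, so that $m\to\infty$ in probability. Define

$$
h(x)=\operatorname{sgn}(\xi_{i^*})\frac\rho{\sqrt m}\sum_{j\le m}\cos\{2\pi k_j(x-X_{i^*})\},\qquad\Delta=\rho w\sqrt m\asymp\rho^{2-\lambda}w^\lambda .
$$

Then $\|h\|_H^2\le\rho^2m^{2\beta}\le\Delta$. Shift $\eta$ by $h$ using the Cameron–Martin formula, and apply Jensen's inequality and (3). This gives

$$
\log\int e^{-L_n/\tau}d\Pi_1\ge\frac1\tau\sum\xi_ih(X_i)-\frac2\tau\sum\{1+\kappa^2+h(X_i)^2\}-\frac\Delta2 .
$$

The term $\xi_{i^*}h(X_{i^*})/\tau$ is at least $\Delta$. Given the errors and $X_{i^*}$, the other $h(X_i)$ are independent with mean zero and variance $\rho^2/2$. They contribute $O_P(\rho w)=o_P(\Delta)$ to the first term.

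The second term is $O_P\{\rho^2(m+n)/t_n\}$. This is $o_P(\Delta)$, by (11), $t_n\ge a$ and $\Delta\ge\rho^2m^{2\beta}$. Hence, uniformly over $\tau\in I_n$,

$$
\log\int e^{-L_n/\tau}d\Pi_1\ge\{1/2-o_P(1)\}\Delta .
$$

Since $\Delta/w^\lambda\to\infty$ in probability, comparison with (12) proves the theorem. $\square$
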